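# A Note on the Size of Restricted LGGs of Bounded-Size Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clauses with at most $n$ literals need not have a least general generalization (LGG) among such clauses. We determine the worst-case cost of repairing this, for large $n$ and every fixed finite function-free language of maximum arity $r\ge2$. Up to factors $2^{O(n)}$, three quantities all equal $(n^{r-1}/\log^r n)^n$: the number of minimal generalizations, the size needed for a bounded LGG, and the logarithm of the cardinality of the smallest superset with an LGG operator. For the first two we also determine the dependence on the number of examples.

## 1 Introduction

This note concerns *least general generalization* (LGG) [9] when hypotheses are restricted to the set $\mathcal X_n$ of clauses with at most $n$ literals. Kuželka and Ramon [5] showed that two clauses from $\mathcal X_n$ need not have an LGG within $\mathcal X_n$, already for $n=4$ and one binary predicate. Their counterexample leaves open whether the defect is cheap to repair, and there are three natural repairs. One can keep all minimal generalizations instead of a single least one. One can use the *bounded LGG* of Kuželka, Szabóová and Železný [6], which is allowed to leave $\mathcal X_n$. Or one can enlarge $\mathcal X_n$ to a set that has an LGG operator. Each repair can be carried out by listing all of $\mathcal X_n$, and the first two can also be obtained from Plotkin's LGG. We show that, in the worst case, nothing substantially better is possible.

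More precisely, fix a finite function-free language of maximum arity $r\ge2$, let $n$ be large, and put
$$M_n=\left(\frac{n^{r-1}}{\log^r n}\right)^{n}.$$
We prove upper and lower bounds which give the following worst-case values. Clauses are counted up to equivalence.

| Quantity | Value | Up to a factor |
|---|---|---|
| Number of minimal generalizations in $\mathcal X_n$ of $m\ge 2$ clauses from $\mathcal X_n$ | $\min\{n^{(m-1)n},M_n\}$ | $2^{O(n)}$ |
| Size of a smallest bounded LGG w.r.t. $\mathcal X_n$ of $m$ clauses from $\mathcal X_n$ | $\min\{n^m,M_n\}$ | $2^{O(\min\{m,n\})}$ |
| Logarithm of the least cardinality of a set $\mathcal Y\supseteq\mathcal X_n$ with an LGG operator | $M_n$ | $2^{O(n)}$ |

The set $\mathcal X_n$ itself has only $2^{O(n)}M_n$ clauses. Thus, with one binary predicate, two clauses can have $n^{(1-o(1))n}$ minimal generalizations, and the whole hypothesis space has the same exponent.

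Besides [5], the closest work is that of Arias and Khardon [1]. They showed that two clauses can have exponentially many incomparable *pairings*, which are generalizations of a particular form. It is also well known that the unrestricted LGG, and even the smallest hypothesis consistent with labeled examples, can be exponentially large; see e.g. [2, Theorem 3.2]. The usual proof uses cycles of prime lengths and gives nothing for bounded LGG w.r.t. $\mathcal X_n$, as Example 1 below shows. We know of no earlier tight bounds for the three quantities in the table.

## 2 Preliminaries

This section fixes the notation and estimates the number of clauses in $\mathcal X_n$.

**Clauses.** We fix a language with finitely many predicates and constants and no other function symbols. Its maximum arity is $r\ge2$, and $e$ is a predicate of arity $r$. A clause is a finite set of literals, and $\mathcal X_n$ is the set of clauses of the language with at most $n$ literals. A clause is *plain* if it consists of positive $e$-literals whose arguments are variables. All our lower bounds use plain clauses only.

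**Conventions.** Logarithms are binary, and $[N]=\{0,\dots,N-1\}$. The constants hidden in $O(\cdot)$ and in "large $n$" depend only on the language. In particular, they do not depend on the number of examples. For integers $u\ge n$ and $t\ge0$ we have
$$\sum_{i\le t}\binom ui\le 3^n\,(u/n)^t, \tag{1}$$
because $(n/u)^t\sum_{i\le t}\binom ui\le(1+n/u)^u\le3^n$.

**θ-subsumption and LGG.** We write $C\preceq_\theta D$, and say that $C$ subsumes $D$, if $C\theta\subseteq D$ for some substitution $\theta$. Clauses that subsume each other are *equivalent*. A *generalization* of $A_1,\dots,A_m$ is a clause that subsumes every $A_j$. A generalization of a plain clause is plain. An LGG is a generalization that is subsumed by all generalizations. By Plotkin's construction [9], any $m$ clauses from $\mathcal X_n$ have an LGG in the same language with at most $n^m$ literals.

**The number of clauses.** For graphs with $n$ edges, an estimate of the following kind goes back to Lupanov [7]. We include a proof for clauses.

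**Lemma 1.** *For large $n$, the set $\mathcal X_n$ contains at most $2^{O(n)}M_n$ clauses up to renaming of variables.*

*Proof.* Take a clause from $\mathcal X_n$ with $v\le rn$ variables. We number its variables $1,\dots,v$ by repeatedly picking a literal and numbering its unnumbered variables from left to right. If some literal has both a numbered and an unnumbered variable, we pick such a literal whose least numbered variable is as small as possible, and call that variable its *anchor*. Otherwise we pick any literal with an unnumbered variable. Let $h$ be the number of picked literals, so that $v/r\le h\le n$.

The anchors form a non-decreasing sequence, since a later literal with a smaller anchor would have been preferred earlier. There are $2^{O(n)}$ such sequences. For each picked literal there are $O(1)$ choices for its sign, its predicate, its constants, the positions of its anchor, and the positions and equality pattern of its new variables. This leaves at most $r-2$ of its arguments undetermined.

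Put $w=\max\{v,n/\log n\}$. The remaining at most $n-h$ literals come from a set of $O(w^r)$ literals, and $w^r\ge n$. By (1), the number of clauses with given $v$ and $h$ is at most
$$2^{O(n)}w^{(r-2)h}(w^r/n)^{n-h}=2^{O(n)}(w^r/n)^n(n/w^2)^h\le2^{O(n)}(w^r/n)^n\,n^{-h/2}.$$
Write $w=xn/\log n$, so that $(w^r/n)^n=x^{rn}M_n$. If $x=1$, the bound is at most $2^{O(n)}M_n$. If $x>1$, then $h\ge xn/(r\log n)$, and the bound is at most $2^{O(n)}(x^r2^{-x/(2r)})^nM_n$. This is again $2^{O(n)}M_n$, because $x^r2^{-x/(2r)}$ is bounded. There are only $O(n^2)$ pairs $(v,h)$. □

## 3 Three Substitutes for LGG in a Set

The first two notions below come from [6] and [5], respectively.

**Definition 1.** *Let $\mathcal X$ be a set of clauses and let $A_1,\dots,A_m\in\mathcal X$. A* bounded LGG *of these clauses w.r.t. $\mathcal X$ is a generalization that is subsumed by all their generalizations from $\mathcal X$. It is an* LGG in $\mathcal X$ *if it belongs to $\mathcal X$. The set $\mathcal X$* has an LGG operator *if every nonempty finite family of its clauses has an LGG in $\mathcal X$.*

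**Definition 2.** *A generalization $D\in\mathcal X$ of $A_1,\dots,A_m$ is* minimal in $\mathcal X$ *if every generalization $D'\in\mathcal X$ with $D\preceq_\theta D'$ is equivalent to $D$.*

Since $\mathcal X_n$ is finite up to renaming, every generalization from $\mathcal X_n$ subsumes a minimal one. Hence an LGG in $\mathcal X_n$ exists exactly when all minimal generalizations are equivalent.

A large LGG does not force a large bounded LGG. The following example, which extends Example 2 of [5], shows this for the standard source of large LGGs.

*Example 1.* Let $r=2$, and let $A_1,\dots,A_m$ be directed cycles of distinct prime lengths $p_1,\dots,p_m\le n$ with $p_1\cdots p_m>n$. Their smallest LGG is a directed cycle of length $p_1\cdots p_m$. Now let $C\in\mathcal X_n$ be a generalization. Along any cycle of $C$, the difference between the numbers of forward and backward edges is divisible by $p_1\cdots p_m$, so it is zero. Therefore $C$ subsumes the directed path with $n$ edges, and this path is an LGG in $\mathcal X_n$.

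The upper bounds in the table are all obtained by brute force.

**Proposition 1.** *Let $n$ be large and let $A_1,\dots,A_m\in\mathcal X_n$.*

1. *These clauses have at most $2^{O(n)}\min\{n^{(m-1)n},M_n\}$ inequivalent minimal generalizations in $\mathcal X_n$.*
2. *They have a bounded LGG w.r.t. $\mathcal X_n$ with at most $\min\{n^m,2^{O(n)}M_n\}$ literals.*
3. *Some set $\mathcal Y\supseteq\mathcal X_n$ with an LGG operator has at most $2^{2^{O(n)}M_n}$ inequivalent clauses, each with at most $2^{O(n)}M_n$ literals.*

*Proof.* Let $L$ be Plotkin's LGG. If $D$ is a minimal generalization and $D\theta\subseteq L$, then $D\theta$ is a generalization from $\mathcal X_n$, so it is equivalent to $D$. By (1), $L$ has at most $3^nn^{(m-1)n}$ subsets of size at most $n$. Together with Lemma 1 this gives the first claim.

Let $D_1,\dots,D_s$ be pairwise variable-disjoint representatives of $\mathcal X_n$ up to renaming. A union of some of the $D_i$ subsumes a clause exactly when each of its parts does. So the union of those $D_i$ that generalize $A_1,\dots,A_m$ is a bounded LGG with at most $ns$ literals. As $L$ is a bounded LGG too, the second claim follows.

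For the third claim, let $\mathcal Y$ consist of all renamings of unions of the $D_i$. Given finitely many clauses from $\mathcal Y$, the union of those $D_i$ that generalize them is their LGG in $\mathcal Y$. □

## 4 Storing and Reading Relations

To match these bounds we need about $M_n$ different clauses, so almost every literal of a clause has to carry information. We will store a relation $F\subseteq[N]^r$ using one literal per tuple and $O(N)$ further literals, in such a way that other clauses can inspect $F$ through subsumption.

It is convenient to describe clauses by sorted structures. Put $q=7r+1$. A *structure* consists of

- a finite set of *elements*, each having a *sort* from $\{1,\dots,q\}$,
- a set of *links*, which are ordered pairs of elements, and
- a set of *tuples*, which are $r$-tuples of elements with strictly increasing sorts.

Its *weight* is the number of its elements and links; tuples are not counted. A *homomorphism* is a map on elements that preserves sorts, links and tuples. A *path* is a sequence of distinct elements of one sort with a link from each to the next. None of our constructions needs more than $q$ sorts, and in each of them the sorts are numbered so that they increase along tuples.

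We turn a structure $S$ into a plain clause $\langle S\rangle$ by a replacement construction of the kind that is standard for graph homomorphisms [4]. Write $x\to y$ for the literal $e(x,y,\dots,y)$.

1. Every element becomes a variable, and every tuple $(x_1,\dots,x_r)$ becomes the literal $e(x_1,\dots,x_r)$.
2. For every link $(x,y)$, take new variables $g,g'$ of sorts $q+1,q+2$, and add $g\to x$, $g\to g'$ and $g'\to y$.
3. Through every variable introduced so far, of sort $i$ say, add a directed cycle of length $q+2+i$ whose other variables are new.

If $S$ has weight $s$ and $t$ tuples, then $\langle S\rangle$ has $t+O(s)$ literals and $O(s)$ variables.

**Lemma 2.** *Let $S,T$ be structures such that every element of $S$ occurs in a link. The homomorphisms from $S$ to $T$ are exactly the restrictions to the elements of $S$ of the substitutions $\theta$ with $\langle S\rangle\theta\subseteq\langle T\rangle$.*

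*Proof.* A homomorphism extends to the variables of the links and then to the cycles, which gives the required substitution.

Conversely, let $\langle S\rangle\theta\subseteq\langle T\rangle$. In each of the two clauses, draw an edge from the first to the second argument of every literal. An edge outside the added cycles leads from sort $q+1$ to sort $q+2$, from one of these two sorts to an element, or from an element to an element of larger sort. So the strongly connected components are exactly the added cycles. Hence $\theta$ maps each added cycle onto an added cycle whose length divides its own. All lengths lie between $q+3$ and $2q+4$, so the two lengths are equal. If we give every variable the sort of its cycle, then $\theta$ preserves sorts.

The only literals whose first two arguments have distinct sorts, both at most $q$, are those of tuples. So $\theta$ maps tuples to tuples. The only literals whose first two arguments have sorts $q+1$ and $q+2$ are the literals $g\to g'$. So $\theta$ maps the variables $g,g'$ of a link $(x,y)$ to those of some link $(x',y')$ of $T$. Each of the latter two variables has just one out-neighbour of sort at most $q$, and therefore $x\theta=x'$ and $y\theta=y'$. In particular, elements are mapped to elements. □

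**Storing a relation.** Let $N\ge2$, $F\subseteq[N]^r$ and $R\in\{1,3\}$. Throughout, $k$ ranges over $1,\dots,r$ and $\rho$ over $1,\dots,R$. The structure $S^R_F$ has

- elements $s_{k,i}$ for $i\in[N]$, with one sort for each $k$;
- paths $u^\rho_{k,0},\dots,u^\rho_{k,N-1}$, with one further sort for each pair $(\rho,k)$;
- all links $(u^\rho_{k,i},s_{k,i})$;
- the tuple $(s_{1,f_1},\dots,s_{r,f_r})$ for every $f\in F$.

It has weight $O(N)$ and $|F|$ tuples. We omit the index $\rho$ when $R=1$.

**Reading a relation.** A *pattern* is a set of the form
$$Z=\{z\in\mathbb Z^r:(\tau(z_1),\dots,\tau(z_r))\in\Gamma\},$$
where $\tau:\mathbb Z\to\{0,1,2\}$ and $\Gamma\subseteq\{0,1,2\}^r$. The structure $T^R_Z$ has

- elements $(k,\alpha)$ for $\alpha\in\{0,1,2\}^R$, of the sort of the $s_{k,i}$;
- paths $p^\rho_{k,-(N-1)},\dots,p^\rho_{k,N-1}$, of the sort of the $u^\rho_{k,i}$;
- the link $(p^\rho_{k,z},(k,\alpha))$ whenever $\alpha_\rho=\tau(z)$;
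- the tuple $((1,\alpha^1),\dots,(r,\alpha^r))$ whenever $(\alpha^1_\rho,\dots,\alpha^r_\rho)\notin\Gamma$ for every $\rho$.

It has weight $O(N)$ and $O(1)$ tuples. A homomorphism can slide each short path along the corresponding long one, and $r$ such shifts select a point of $[N]^r$. In this way $N^r$ points can be addressed with weight only $O(N)$.

**Lemma 3.** *The homomorphisms from $S^R_F$ to $T^R_Z$ correspond bijectively to the choices of points $a^1,\dots,a^R\in[N]^r$ with $(a^\rho+Z)\cap F=\emptyset$ for all $\rho$. The homomorphism corresponding to such a choice maps $u^\rho_{k,0}$ to $p^\rho_{k,-a^\rho_k}$.*

*Proof.* A sort-preserving map preserves the links of the paths exactly when it sends $u^\rho_{k,i}$ to $p^\rho_{k,i-a^\rho_k}$ for some numbers $a^\rho_k\in[N]$. It then preserves the other links exactly when it sends $s_{k,i}$ to $(k,\alpha)$ with $\alpha_\rho=\tau(i-a^\rho_k)$ for all $\rho$. This map preserves the tuple of $f\in F$ exactly when $f-a^\rho\notin Z$ for all $\rho$. □

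**Parameters.** In the proofs of Theorems 1–3 we use
$$\ell=\lfloor\log(n/\log n)\rfloor,\qquad N=2^\ell,\qquad t=n-cN,\qquad b=\lfloor\log n\rfloor-c.$$
The clauses constructed there have either $t+O(N)$ or $O(N+2^b)$ literals, with hidden constants that do not depend on $c$. We fix the integer $c$ so large that all of them belong to $\mathcal X_n$ for large $n$. For large $n$ we also have $t\ge n/2$, $b\ge\ell$ and $(r-1)b\le r\ell$. Since $n^N\le2^n$,
$$x^t\ge 2^{-rcn}x^n\qquad\text{whenever }1\le x\le n^r. \tag{2}$$

## 5 No Small Sets of Minimal Generalizations

We begin with the simplest of the three lower bounds, which does not need Lemma 3.

**Theorem 1.** *Fix a finite function-free language of maximum arity $r\ge2$. For large $n$ and every $m\ge2$, there are $m$ plain clauses in $\mathcal X_n$ with at least*
$$2^{-O(n)}\min\{n^{(m-1)n},M_n\}$$
*inequivalent minimal generalizations in $\mathcal X_n$.*

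*Proof.* Identify a point of $[N]^r$ with a string of $r\ell$ bits, with $\ell$ bits for each coordinate. Put $d=\min\{mb,r\ell\}$, and let $U$ be the set of the $2^d$ points whose bits after the first $d$ are zero. Partition the first $d$ positions into sets $J_1,\dots,J_m$ of size at most $b$, some of which may be empty. Let $J_{j,k}$ be the part of $J_j$ that belongs to coordinate $k$.

The structure $H_j$ has the same paths $u_{k,0},\dots,u_{k,N-1}$ as $S^1_F$. Its elements of the sort of the $s_{k,i}$ are the pairs $(k,\eta)$ with $\eta\in\{0,1\}^{J_{j,k}}$. There is a link from $u_{k,i}$ to $(k,\eta)$ if $\eta$ lists the bits of $i$ at the positions $J_{j,k}$. All sequences $((1,\eta_1),\dots,(r,\eta_r))$ are tuples, so we may identify the tuples with the strings in $\{0,1\}^{J_j}$. The clause $A_j=\langle H_j\rangle$ has $O(N+2^b)$ literals and belongs to $\mathcal X_n$.

Let $F$ be a $t$-element subset of $U$. A homomorphism from $S^1_F$ to $H_j$ must be the identity on the paths. It follows that there is exactly one, and that it sends the tuple of $f\in F$ to $f|_{J_j}$. Thus $\langle S^1_F\rangle\in\mathcal X_n$ is a generalization of $A_1,\dots,A_m$, and it subsumes some minimal generalization.

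Now fix a minimal generalization $D$ and substitutions $\sigma_j$ with $D\sigma_j\subseteq A_j$. Say that a literal of $D$ *names* $f\in U$ if, for every $j$, $\sigma_j$ maps it to the literal of the tuple $f|_{J_j}$. Each literal names at most one point. If $\langle S^1_F\rangle\theta\subseteq D$, then Lemma 2 applied to the substitutions $\theta\sigma_j$ shows that every point of $F$ is named. Hence at most $2^n$ sets $F$ satisfy $\langle S^1_F\rangle\preceq_\theta D$.

Since $n\le|U|\le n^r$, it follows from (2) that the number of inequivalent minimal generalizations is at least
$$2^{-n}\binom{|U|}{t}\ge2^{-n}(|U|/n)^t\ge2^{-O(n)}(|U|/n)^n.$$
If $m<r$, then $|U|=2^{mb}=\Omega(n^m)$ and we obtain $2^{-O(n)}n^{(m-1)n}$. If $m\ge r$, then $|U|=N^r$ and we obtain $2^{-O(n)}M_n$. □

Together with Proposition 1, this shows that the value $2^{-O(n)}M_n$ is reached with $r$ examples and not with fewer.

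## 6 No Small Bounded LGGs

In Example 1 a bounded LGG is far smaller than the LGG. We now show that in the worst case it saves only a constant factor per example, until the size reaches that of a list of all hypotheses. The idea is to store a long bit string in a generalization, and to let each example read $\log n-O(1)$ of its bits and record them in the image of one distinguished variable.

**Theorem 2.** *Fix a finite function-free language of maximum arity $r\ge2$. For large $n$ and every $m\ge1$, there are $m$ plain clauses in $\mathcal X_n$ all of whose bounded LGGs w.r.t. $\mathcal X_n$ have at least*
$$2^{-O(\min\{m,n\})}\min\{n^m,M_n\}$$
*literals.*

*Proof.* Let $W=2^w$ be the largest power of two with $(N/(2W))^r\ge n$. Then
$$W^r=\Theta(N^r/n)=\Theta(n^{r-1}/\log^rn),$$
and so $w\le b\le2rw$ for large $n$. A *cell* is a product of $r$ intervals, called its *sides*, each of the form $\{2Wi,\dots,2Wi+W-1\}\subseteq[N]$. There are at least $n$ cells, and we select $t$ of them, $P_1,\dots,P_t$. In the maximum norm, points of the same cell are at distance less than $W$, and points of different cells are at distance more than $W$.

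A point of a given cell is specified by the $w$ lowest bits of each coordinate. Hence a string $\xi\in\{0,1\}^{trw}$, read as $t$ segments of length $rw$, specifies one point in each of $P_1,\dots,P_t$. Let $F(\xi)$ be the set of these points. The set
$$Z=\{z\in\mathbb Z^r:0<\|z\|_\infty<W\}$$
is a pattern. Indeed, let $\tau$ be $0$ at zero, $1$ at the other integers of absolute value less than $W$, and $2$ elsewhere, and let $\Gamma=\{0,1\}^r\setminus\{(0,\dots,0)\}$. For a point $a$ of a selected cell,
$$(a+Z)\cap F(\xi)=\emptyset\quad\Longleftrightarrow\quad a\in F(\xi). \tag{3}$$

*The generalizations.* Extend $S^3_{F(\xi)}$ by $3r+1$ elements $y^\rho_k$ and $o$, each of a new sort, and by the links $(u^\rho_{k,0},y^\rho_k)$ and $(y^\rho_k,o)$. Call the result $E_\xi$. The clause $C_\xi=\langle E_\xi\rangle$ has $t+O(N)$ literals and belongs to $\mathcal X_n$.

*The examples.* Let $J$ be an interval of at most $b$ positions of $\xi$. Since $b\le2rw$, it meets at most three segments. Choose three distinct selected cells $P^1,P^2,P^3$ whose segments cover $J$. Then $J$ splits into possibly empty sets $J^\rho_k$, where $J^\rho_k$ contains the positions that describe coordinate $k$ of the point in $P^\rho$. Extend $T^3_Z$ to a structure $H_J$ by adding

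- for each $(\rho,k)$, a separate copy of $\{0,1\}^{J^\rho_k}$ as the elements of the sort of $y^\rho_k$;
- the strings in $\{0,1\}^J$ as the elements of the sort of $o$;
- for each number $a$ in side $k$ of $P^\rho$, a link from $p^\rho_{k,-a}$ to the string $\eta\in\{0,1\}^{J^\rho_k}$ that lists the corresponding bits of $a$;
- for each $\omega\in\{0,1\}^J$ and each $(\rho,k)$, a link from $\omega|_{J^\rho_k}$ to $\omega$.

The clause $A_J=\langle H_J\rangle$ has $O(N+2^b)$ literals and belongs to $\mathcal X_n$.

We claim that there is exactly one homomorphism from $E_\xi$ to $H_J$, and that it maps $o$ to $\xi|_J$. Any homomorphism restricts to one from $S^3_{F(\xi)}$ to $T^3_Z$, which is given by points $a^1,a^2,a^3$ as in Lemma 3. The links $(u^\rho_{k,0},y^\rho_k)$ force $a^\rho\in P^\rho$. By (3), $a^\rho$ is then the point of $F(\xi)$ in $P^\rho$. So $y^\rho_k$ is mapped to $\xi|_{J^\rho_k}$, and $o$ is mapped to $\xi|_J$. Conversely, these values define a homomorphism, again by Lemma 3 and (3). This proves the claim.

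*The bounded LGG.* Put $d=\min\{mb,trw\}$ and split the first $d$ positions into possibly empty intervals $J_1,\dots,J_m$ of length at most $b$. Let $B$ be any bounded LGG of $A_{J_1},\dots,A_{J_m}$ w.r.t. $\mathcal X_n$, and fix substitutions $\sigma_j$ with $B\sigma_j\subseteq A_{J_j}$. Every $C_\xi$ is a generalization from $\mathcal X_n$, so $C_\xi\theta_\xi\subseteq B$ for some $\theta_\xi$. By Lemma 2 and the claim,
$$(o\theta_\xi)\sigma_j=\xi|_{J_j}\qquad(j=1,\dots,m).$$
Thus the variable $o\theta_\xi$ of $B$ determines the first $d$ bits of $\xi$. The plain clause $B$ therefore has at least $2^d$ variables and at least $2^d/r$ literals.

It remains to estimate $2^d$. If $mb\le trw$, then $m\le rn$, and
$$2^d\ge(n/2^{c+1})^m\ge 2^{-O(\min\{m,n\})}n^m.$$
If $mb>trw$, then $m>t/2\ge n/4$, and (2) gives
$$2^d=(W^r)^t\ge2^{-O(n)}M_n\ge2^{-O(\min\{m,n\})}M_n.$$
In both cases we obtain the stated bound. □

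In particular, there is $\varepsilon>0$ such that for large $n$ and every $m\le n/2$, some $m$ examples force $(\varepsilon n)^m$ literals, against Plotkin's upper bound of $n^m$. For $m=2$ this shows how far the non-existence result of [5] extends: it remains true for large $n$ when the result of generalization may have $o(n^2)$ literals, and it becomes false when $n^2$ literals are allowed.

## 7 No Small Supersets with an LGG Operator

Finally we consider enlarging $\mathcal X_n$. We use a classical idea from order theory. Elements $C_i,A_i$ such that $C_i$ lies below $A_j$ exactly when $i\ne j$, as in the standard example of Dushnik and Miller [3], force an exponentially large completion [8]. The task is to find such a configuration, with nearly as many members as $\mathcal X_n$ has, inside $\mathcal X_n$. The next lemma does this by making subsumption express *non-containment* of relations.

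**Lemma 4.** *For every $N\ge2$ and every $F\subseteq[N]^r$ there are plain clauses $C_F$ and $A_F$, each with $|F|+O(N)$ literals and $O(N)$ variables, such that for all $F,G\subseteq[N]^r$,*
$$C_F\preceq_\theta A_G\quad\Longleftrightarrow\quad G\not\subseteq F.$$

*Proof.* Extend $S^1_F$ by elements $y_1,\dots,y_r$ of $r$ new sorts, by the links $(u_{k,0},y_k)$, and by the tuple $(y_1,\dots,y_r)$. Let $C_F$ be the clause of this structure.

The set $Z=\{(0,\dots,0)\}$ is a pattern. Extend $T^1_Z$ by elements $y_{k,i}$ of the sort of $y_k$ for $i\in[N]$, by the links $(p_{k,-i},y_{k,i})$, and by the tuples $(y_{1,a_1},\dots,y_{r,a_r})$ for $a\in G$. Let $A_G$ be the clause of this structure. Both structures have weight $O(N)$, which gives the size bounds.

By Lemma 3, the homomorphisms from $S^1_F$ to $T^1_Z$ correspond to the points $a\in[N]^r\setminus F$. An extension of such a homomorphism preserves the new links exactly when it maps each $y_k$ to $y_{k,a_k}$. It then preserves the new tuple exactly when $a\in G$. By Lemma 2, $C_F\preceq_\theta A_G$ holds exactly when $G\setminus F\ne\emptyset$. □

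**Theorem 3.** *Fix a finite function-free language of maximum arity $r\ge2$, and let $n$ be large. Every set of clauses $\mathcal Y\supseteq\mathcal X_n$ with an LGG operator contains at least $2^{2^{-O(n)}M_n}$ inequivalent clauses. It also contains a clause such that every clause equivalent to it has at least $2^{-O(n)}M_n$ literals.*

*Proof.* Let $\mathcal F$ be the family of $t$-element subsets of $[N]^r$. By (2),
$$|\mathcal F|\ge(N^r/n)^t\ge2^{-O(n)}M_n.$$
For $F,G\in\mathcal F$ the clauses of Lemma 4 belong to $\mathcal X_n$, and $C_F\preceq_\theta A_G$ holds exactly when $F\ne G$.

For a nonempty subfamily $I\subseteq\mathcal F$, let $L_I$ be an LGG in $\mathcal Y$ of the clauses $A_G$ with $G\in I$. Since $C_F\in\mathcal Y$, it subsumes $L_I$ exactly when it subsumes all these clauses, that is, exactly when $F\notin I$. So the $2^{|\mathcal F|}-1$ clauses $L_I$ are pairwise inequivalent.

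For the second statement, take an LGG in $\mathcal Y$ of the examples from Theorem 2 with $m=rn$. Every clause equivalent to it is a bounded LGG of these examples w.r.t. $\mathcal X_n$, and $n^{rn}\ge M_n$. □

The set $\mathcal Y$ in this theorem may use any additional predicates, constants or function symbols. The same construction also settles the case in which variables are counted instead of literals.

**Theorem 4.** *Fix a finite function-free language of maximum arity $r\ge2$, and let $\mathcal V_v$ be the set of its clauses with at most $v$ variables. For large $v$, the least number of inequivalent clauses in a set $\mathcal Y\supseteq\mathcal V_v$ with an LGG operator is $2^{2^{\Theta(v^r)}}$.*

*Proof.* Up to renaming, $\mathcal V_v$ has $2^{O(v^r)}$ clauses. Their variable-disjoint unions give the upper bound, as in Proposition 1.

For the lower bound, take $N=\lfloor\varepsilon v\rfloor$, where the constant $\varepsilon>0$ is so small that the clauses of Lemma 4 belong to $\mathcal V_v$. Let $\mathcal F$ be the family of subsets of $[N]^r$ of size $\lfloor N^r/2\rfloor$. It has $2^{\Omega(v^r)}$ members, and the argument of Theorem 3 gives $2^{|\mathcal F|}-1$ inequivalent clauses in $\mathcal Y$. □

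## 8 Conclusions

Kuželka and Ramon showed that bounded-size clauses lack an LGG operator. We have shown that, over any fixed finite function-free language with a predicate of arity at least two, none of the three natural repairs substantially improves on brute force in the worst case. A single predicate suffices for the lower bounds, and no constants are needed.

The bounds are asymptotic, and we have not determined the constants in the factors $2^{O(n)}$ and $2^{O(\min\{m,n\})}$. Our generalizations also have unrestricted treewidth, so the theorems make no claim about hypothesis classes in which size and treewidth are both bounded.
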